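# LN-GAI: Online False Discovery Rate Control with a Learned Null under One-Sided Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Online false discovery rate (FDR) procedures for dependent data, such as e-GAI (Zhang et al., 2025), take conditionally valid e-values as input. For a time series these depend on the null dynamics, which are rarely known. We study streams of known length $T$ in which the baseline is an unknown member of a function class, anomalies shift observations upward, and no clean sample exists. We give randomized procedures that learn the baseline from the contaminated stream and control the FDR in finite samples, however many anomalies occur and however they react to the past.

Our main theorem concerns uniformly bounded classes and standard Gaussian noise. FDR control is compatible with the asymptotic power of the two-group Bayes oracle, which knows the baseline, **if and only if the class is online learnable**. For classes that grow with $T$, a sequential fat-shattering dimension of $o(T/(\log T\log\log T))$ at every scale suffices, while a dimension much larger than $T/\log T$ can destroy power. For some learnable classes and signal sizes, all procedures based on valid e-values are powerless although ours attains oracle power. Finite-sample control extends to unknown symmetric noise with a known bound on its scale.

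## 1 Introduction

Monitoring is a major source of online multiple testing problems. A transport authority watches passenger counts for surges, a factory watches sensors for faults, and an analyst watches prices for abnormal growth. An observation is unusual only relative to what the series should have done given its past. This baseline must be learned from data that contain the anomalies to be found.

Suppose that we observe
$$X_t=f(z_t)+\mu_t+\varepsilon_t,\qquad t=1,\dots,T.\tag{1}$$
The covariate $z_t$ may include time, earlier observations and earlier decisions. The baseline $f$ is an unknown member of a known class $\mathcal C$, and $\mu_t\ge0$ is an anomaly. At time $t$ we make an irrevocable decision $\delta_t\in\{0,1\}$ on $\mathbb H_t:\mu_t=0$. With $\theta_t=\mathbb 1\{\mu_t>0\}$ and $R_t=\sum_{j\le t}\delta_j$, put
$$\mathrm{FDP}(t)=\frac{\sum_{j\le t}(1-\theta_j)\delta_j}{R_t\vee1},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)],\qquad \mathrm{SupFDR}=\mathbb E\Big[\max_{t\le T}\mathrm{FDP}(t)\Big].$$
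A bound on the SupFDR bounds the FDR at every stopping time.

**Related works.** Generalized $\alpha$-investing (GAI; Foster & Stine, 2008; Aharoni & Rosset, 2014) includes SAFFRON (Ramdas et al., 2018) and SupLORD (Xu & Ramdas, 2022), which take valid p-values as input. Procedures for valid e-values include e-LOND (Xu & Ramdas, 2024), e-GAI (Zhang et al., 2025), and their improvements by Kuang et al. (2026) and Xu et al. (2026). All of these assume that validity has already been secured. In both real-data studies of Zhang et al. (2025), the null is instead fitted on an initial segment, a step that their theory does not cover.

Learning the null from the test data goes back to Efron (2004). The closest theory is that of Carpentier et al. (2021), whose one-sided contamination idea we adopt. They treat independent offline data with an unknown constant Gaussian location and scale, and obtain asymptotic FDR control with nearly the power of the oracle Benjamini–Hochberg procedure. Roquain & Verzelen (2022) determine the sparsity needed when anomalies are two-sided. Conformal p-values give finite-sample control but require a clean exchangeable sample (Bates et al., 2023). Rebjock et al. (2021) and Krönert et al. (2024) develop online FDR methods for time-series anomalies.

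This leaves a basic question. For which classes can the null be learned during testing, with no loss of finite-sample control or asymptotic power?

**Our contributions.** We propose GAI with a learned null (LN-GAI) for model (1).

- **Finite-sample control.** For any class with a finite sequential cover, LN-GAI controls the SupFDR without clean data, sparsity or stationarity. The noise may be standard Gaussian, or unknown and symmetric with a known scale bound (Section 3).
- **A characterization.** For uniformly bounded classes and standard Gaussian noise, two-group oracle power is attainable exactly when the class is online learnable (Theorem 4.1). For growing classes, we locate the worst-case critical dimension up to a factor $\log\log T$ (Theorem 4.2).
- **A separation from valid e-values.** For some learnable classes and signal sizes, every procedure that relies only on valid e-values makes no discovery with probability at least $1-\alpha$ (Proposition 4.3). Improving the allocation of testing levels therefore cannot yield our theorem.

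**Table 1.** What different methods require of the null.

| Method | Knowledge of the null | Online | FDR control |
|---|---|---|---|
| e-LOND, e-GAI and refinements | Valid e-values are supplied | Yes | Finite-sample |
| Bates et al. (2023) | Clean exchangeable sample | No | Finite-sample |
| Carpentier et al. (2021) | Gaussian, unknown constant location and scale | No | Asymptotic |
| **LN-SAFFRON** | Unknown $f\in\mathcal C$, standard Gaussian noise | Yes | Finite-sample |
| **LN-Mirror** | Unknown $f\in\mathcal C$, symmetric noise of bounded scale | Yes | Finite-sample |

## 2 Preliminaries

### 2.1 Environments

Let $\mathcal F_{t-1}$ contain $z_t$ and everything that happened before time $t$. The analyst sees $z_t$, $X_t$ and a uniform variable $U_t$ that is independent of $(\mathcal F_{t-1},\mu_t,\varepsilon_t)$. We use one of two assumptions on the law of $\varepsilon_t$ given $(\mathcal F_{t-1},\mu_t)$.

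- **(N1)** It is $\mathcal N(0,1)$.
- **(N2)** It is symmetric about zero and gives mass at most $1/2-2\gamma$ to $(-\infty,-\Delta]$, for known $\Delta,\gamma>0$.

Under (N2) the noise law is unknown and may change with time and with the past. An *environment* is any mechanism that generates (1) with some $f\in\mathcal C$, arbitrary $\mu_t\ge0$, and the stated noise assumption. All maps below are assumed measurable.

### 2.2 Oracle Power

Power is measured in the two-group model. In a *$(\pi,H)$-environment*, $\mu_t$ is independent of $\mathcal F_{t-1}$. It equals zero with probability $1-\pi$ and is otherwise drawn from a law $H$ on $(0,\infty)$. The baseline and covariates remain arbitrary. Let $\mathrm{TDP}=\sum_{t\le T}\theta_t\delta_t/(1\vee\sum_{t\le T}\theta_t)$.

Write $\bar\Phi=1-\Phi$. Under (N1), an oracle that knows $f$ has the p-values $\bar\Phi(\mu_t+\varepsilon_t)$, with distribution function
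$$G(x)=(1-\pi)x+\pi G_1(x),\qquad G_1(x)=\int\bar\Phi\big(\bar\Phi^{-1}(x)-\mu\big)\,dH(\mu).$$
The function $G$ is strictly concave, with $G'(0+)=\infty$ and $G'(1-)=1-\pi$. We always take $0<\pi<1-\alpha$. Then a unique $x^*\in(0,1)$ solves $\alpha G(x^*)=(1-\pi)x^*$. The Bayes oracle rejects p-values below $x^*$ and has power $\Psi^*=G_1(x^*)$ (Sun & Cai, 2007).

A sequence of procedures, indexed by $T$, *attains oracle power* at $(\pi,H)$ if for every $\eta>0$,
$$\sup_{(\pi,H)\text{-environments}}\mathbb P(\mathrm{TDP}<\Psi^*-\eta)\to0 .$$
Under FDR control, $\Psi^*$ cannot be replaced here by a larger number, even when $f$ is known (Appendix A.7; compare Nie & Wu, 2023).

### 2.3 Online Learnability

A *$\Delta$-cover* of $\mathcal C$ is a set of forecasting rules $g$, with $g_t=g_t(z_1,\dots,z_t)$, that has the following property. For every $f\in\mathcal C$ and every covariate sequence, some rule satisfies $|g_t-f(z_t)|\le\Delta$ for all $t\le T$. Let $N_T(\Delta)$ be the smallest size of a cover. We assume that it is finite, as it is for every uniformly bounded class.

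Label each node of a complete binary tree of depth $d$ by a covariate and a real number. The tree is *$\Delta$-shattered* if, for every path $\sigma\in\{\pm1\}^d$ with labels $(z_t,s_t)$, some $f\in\mathcal C$ has $\sigma_t(f(z_t)-s_t)\ge\Delta/2$ for all $t$. The sequential fat-shattering dimension $\mathrm{fat}_\Delta(\mathcal C)$ is the supremum of such depths, with $\mathrm{fat}_\Delta(\emptyset)=-1$.

A uniformly bounded class is online learnable under absolute loss if and only if $\mathrm{fat}_\Delta(\mathcal C)<\infty$ for all $\Delta>0$ (Rakhlin et al., 2015). The following construction is essentially theirs and extends that of Ben-David et al. (2009).

**Lemma 2.1.** If $\mathcal C$ takes values in $[-B,B]$ and $d=\mathrm{fat}_\Delta(\mathcal C)<\infty$, then $N_T(2\Delta)\le\sum_{i\le d}\binom Ti\lceil2B/\Delta\rceil^i$.

### 2.4 Recap: e-GAI

The e-GAI framework rejects when $e_t\ge1/\alpha_t$, and its e-LORD algorithm keeps $\sum_t\alpha_t/(R_{t-1}+1)\le\alpha$. Its proof rests on the following pathwise inequality, which holds for any set $A$ of times:
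$$\max_{t\le T}\frac{\sum_{j\le t,\,j\in A}\delta_j}{R_t\vee1}\le\sum_{j\in A}\frac{\delta_j}{R_{j-1}+1}.\tag{2}$$
We will also apply (2) to the times at which the learned null is wrong.

## 3 LN-GAI: GAI with a Learned Null

We first build a forecast that is rarely too low (Section 3.1). Random sampling then makes the exceptional times harmless (Section 3.2). These two steps lead to LN-SAFFRON (Section 3.3) and LN-Mirror (Section 3.4). All proofs are in Appendix A.

### 3.1 Learning the Null

An ordinary regret bound is not enough. A forecaster can gain on $f$ while anomalies are frequent, and later lose those gains by predicting too low, which creates false discoveries. We therefore give each rule $g$ two separate accounts. One bets that the forecast is too low, and the other bets that it is too high.

The forecast is chosen so that the bets cancel. This is the principle of defensive forecasting (Vovk et al., 2005), and it is related to online multicalibration (Gupta et al., 2022).

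> **Algorithm 1 (baseline forecast).**
> **Input:** a $\Delta$-cover of size $N=N_T(\Delta)$, and constants $c\ge0$ and $\tau,\gamma\in(0,1)$.
> Put $s(x)=\min\{1,(x/\Delta-2)_+\}$ and $W_0^\pm(g)=1$. For $t=1,\dots,T$:
> 1. Let $v_t$ be the smallest solution of $\sum_gW^+_{t-1}(g)\,s(g_t-v)=\sum_gW^-_{t-1}(g)\,s(v-g_t)$.
> 2. Output $\hat f_t=v_t+4\Delta$.
> 3. Observe $\chi_t=\mathbb 1\{X_t\le v_t-c\}$ and update
> $$W_t^\pm(g)=W_{t-1}^\pm(g)\Big\{1\pm\frac\gamma4\,s\big(\pm(g_t-v_t)\big)(\tau-\chi_t)\Big\}.$$

Throughout, $M=8\gamma^{-2}\log(2N^2)$.

**Theorem 3.1.** Consider model (1) with $f\in\mathcal C$ and $\mu_t\ge0$.

(a) If $\mathbb P(\varepsilon_t\le-c-\Delta\mid\mathcal F_{t-1})\le\tau-\gamma$ for all $t$, then $\mathbb E\,\#\{t:\hat f_t<f(z_t)\}\le M$.

(b) If $\mathbb P(\mu_t+\varepsilon_t\le-c+\Delta\mid\mathcal F_{t-1})\ge\tau+\gamma$ for all $t$, then $\mathbb E\,\#\{t:\hat f_t>f(z_t)+8\Delta\}\le M$.

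FDR control uses only part (a), whose condition does not involve the anomalies. Part (b) is needed only for power.

### 3.2 Online FDR Control with a Learned Null

Call $t$ *safe* if $\hat f_t\ge f(z_t)$, and let $\mathcal N$ be the set of safe null times. We cannot identify the unsafe times, and a single one could supply the first discovery. We therefore test only a random fraction of the hypotheses until enough discoveries have accumulated. For an integer $r\ge1$, define
$$D_t=r\vee(R_{t-1}+1),\qquad q_t=\frac{R_{t-1}+1}{D_t},\qquad \xi_t=\mathbb 1\{U_t\le q_t\}.$$
Time $t$ is *sampled* if $\xi_t=1$. After $r-1$ discoveries every time is sampled. Algorithm 1 uses all observations, whether sampled or not.

**Theorem 3.2.** Under the condition of Theorem 3.1(a), any decisions with $\delta_t\le\xi_t$ satisfy
$$\mathrm{SupFDR}\le\mathbb E\Big[\max_{t\le T}\frac{\sum_{j\le t,\,j\in\mathcal N}\delta_j}{R_t\vee1}\Big]+\frac Mr .$$

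In particular, e-GAI can be run on the residuals $Y_t=X_t-\hat f_t$.

**Proposition 3.3.** Assume (N1) and $\Phi(-c-\Delta)\le\tau-\gamma$. Let $e(\cdot)\ge0$ be nondecreasing with $\int e\,d\Phi\le1$. For predictable levels $\alpha_t$, the decisions $\delta_t=\xi_t\mathbb 1\{e(Y_t)\ge1/\alpha_t\}$ satisfy
$$\mathrm{SupFDR}\le\mathbb E\sum_{t\le T}\frac{\alpha_t}{D_t}+\frac Mr .$$

Since $D_t\ge R_{t-1}+1$, running e-LORD at level $\alpha-M/r$ in this way gives control at level $\alpha$.

### 3.3 LN-SAFFRON

To reach the Bayes oracle, we reward rejections and adapt to the null proportion. We combine the SAFFRON cost with the exponential supermartingale method of Katsevich & Ramdas (2020), which also underlies SupLORD.

Let $p_t=\bar\Phi(Y_t)$, and fix an integer $m\ge2$ and $\alpha'\in(0,1)$. For predictable levels $a_t\ge0$ and $b_t\in[0,1-1/m]$, define the decisions and the wealth by
$$\delta_t=\xi_t\mathbb 1\{p_t\le a_t\vee b_t\},\qquad w_t=\alpha'R_t-m\sum_{j\le t}\xi_jb_j\mathbb 1\{p_j>1-1/m\}.\tag{3}$$

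**Proposition 3.4.** Assume (N1) and $\Phi(-c-\Delta)\le\tau-\gamma$. If $b_t=0$ whenever $w_{t-1}<3m^3$, then
$$\mathrm{SupFDR}\le\mathbb E\sum_{t\le T}\frac{\xi_ta_t}{R_{t-1}+1}+\Big(1+\frac2m\Big)\alpha'+\frac Mr .$$

A test with $a_t=0$ and $b_t=x$ changes the wealth by $y(p_t,x)$, where
$$y(p,x)=\alpha'\mathbb 1\{p\le x\}-mx\,\mathbb 1\{p>1-1/m\}.$$
Following Storey (2002), we estimate the largest profitable level.

> **Algorithm 2 (LN-SAFFRON).**
> **Input:** $\alpha$ and an integer $m>4/\alpha$.
> Run Algorithm 1 with $\Delta=m^{-3}$, $c=m^4$, $\tau=\Phi(-c)$ and $\gamma=\tau-\Phi(-c-\Delta)$. Put $r=\lceil m^4M\rceil$, $\alpha'=\alpha-4/m$ and $T_0=\lceil T/m\rceil$. Decide by (3), with all levels zero except as follows.
> 1. **Estimation.** At time $T_0$, let $\hat b$ be the largest $x\in\{1/m,\dots,(m-1)/m\}$ with $T_0^{-1}\sum_{t\le T_0}y(p_t,x)\ge3/m$. Put $\hat b=0$ if there is none.
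> 2. **Seeding.** After $T_0$, use $a_t=2^{-m}/m$ until $2^m$ further times have been sampled.
> 3. **Investing.** From then on, use $b_t=\hat b\,\mathbb 1\{w_{t-1}\ge3m^3\}$.

The first $T_0$ observations may be as contaminated as the rest.

**Theorem 3.5.** Assume (N1). The class may depend on $T$.

(a) For every $T$ and $m$, Algorithm 2 has $\mathrm{SupFDR}\le\alpha$ in every environment.

(b) Suppose that $\log N_T(\Delta)=o(T/\log T)$ for every fixed $\Delta>0$. Then there is a sequence $m_T\to\infty$, depending only on $\alpha$ and the covering numbers, with which Algorithm 2 attains oracle power at every $(\pi,H)$.

### 3.4 LN-Mirror

Under (N2) the noise tails are unknown. We use large negative residuals to count false discoveries, as Barber & Candès (2015) and Arias-Castro & Chen (2017) do offline. For predictable thresholds $u_t$, let
$$\delta_t=\xi_t\mathbb 1\{Y_t>u_t\},\qquad\widehat{\mathrm{FDP}}(t)=\sum_{j\le t}\frac{\mathbb 1\{Y_j<-u_j\}}{D_j}.$$

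> **Algorithm 3 (LN-Mirror).**
> **Input:** $\alpha$, an integer $m\ge\sqrt{2/\alpha}$, and $\Delta,\gamma$ from (N2).
> Run Algorithm 1 with $c=0$ and $\tau=1/2$. Put $r=\lceil m^2(M+\log T)\rceil$, $T_0=\lceil T/m\rceil$ and $x_k=\alpha k/(16T)$. If $r>T$, reject nothing. Otherwise:
> 1. For $r\le k\le T$, let $u(k)$ be $8\Delta$ plus the $\lceil x_kT_0\rceil$-th largest of $-Y_1,\dots,-Y_{T_0}$.
> 2. Use $u_t=u(D_t)$ if $t>T_0$ and $\widehat{\mathrm{FDP}}(t-1)+1/r\le\alpha/2$. Use $u_t=\infty$ at all other times.

**Theorem 3.6.** Assume (N2).

(a) Algorithm 3 has $\mathrm{SupFDR}\le\alpha$ in every environment.

(b) Fix $\Delta$ and $\gamma$, and let the conditional noise law be a fixed unknown $F$ with a positive symmetric log-concave density. Write $\bar F=1-F$. Consider $(\pi_T,H_T)$-environments with $\pi_T\to0$ and $H_T$ supported on $[\underline\mu_T,\infty)$. If
$$m\to\infty,\qquad r\log T=o(\pi_TT),\qquad\underline\mu_T-\bar F^{-1}(\pi_T/\log^3T)\to\infty,$$
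then $\mathrm{TDP}\to1$ in probability, uniformly over these environments.

**Remark 3.7.** Take $F=\mathcal N(0,\sigma^2)$, $\pi_T=T^{-\beta}$ with $0<\beta<1$, and $\underline\mu_T=\sigma\sqrt{2\rho\log T}$. Part (b) then applies for every $\rho>\beta$, provided that $\log N_T(\Delta)=o(T^{1-\beta}/\log T)$ and $m$ grows slowly enough. The boundary $\rho=\beta$ is also that of offline thresholding with a fully known null (Arias-Castro & Chen, 2017).

## 4 Further Discussions on LN-GAI

### 4.1 Characterization of Oracle Power

We now state the main theorem.

**Theorem 4.1.** Assume (N1), fix $\alpha\in(0,1)$, and let $\mathcal C$ be a fixed, nonempty, uniformly bounded class. The following are equivalent.

(i) $\mathrm{fat}_\Delta(\mathcal C)<\infty$ for every $\Delta>0$.

(ii) Some sequence of procedures has $\mathrm{SupFDR}\le\alpha$ for every $T$ and every environment, and attains oracle power at every $(\pi,H)$.

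(iii) For at least one $(\pi,H)$, some sequence of procedures has $\mathrm{FDR}(T)\le\alpha$ in all $(\pi,H)$-environments and attains oracle power at $(\pi,H)$.

The procedure in (iii) may know the law of the anomalies, and it needs to be valid only under that law and only at the final time. Whenever this weak goal is achievable, so is the much stronger goal (ii).

### 4.2 Growing Classes

By Lemma 2.1 and Theorem 3.1, a dimension of $o(T)$ at every scale is enough to forecast a bounded baseline accurately at most times in the two-group model. FDR control demands more.

**Theorem 4.2.** Assume (N1).

(a) Let the classes $\mathcal C_T$ have a common uniform bound, with $\mathrm{fat}_\Delta(\mathcal C_T)=o\big(T/(\log T\log\log T)\big)$ for every $\Delta>0$. Then statement (ii) of Theorem 4.1 holds.

(b) Fix $\mu>0$ and $d\ge1$. The class $\{\mu\mathbb 1_A:A\subset[0,1],\ |A|\le d\}$ has dimension at most $d$ at every scale. Let a procedure have $\mathrm{FDR}(T)\le\alpha$ in every environment for this class, including those whose covariates react to its decisions. Consider the two-group environment with $f=0$, i.i.d. uniform covariates and anomalies of size $\mu$. There, for all integers $b\ge2$ and $J\ge1$,
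$$\mathbb P(R_T\ge b^J)\le\frac{\alpha b}{b-1}+\frac{\pi T}{dJ}.$$
In particular, if $d\log T/T\to\infty$, then $\limsup_T\mathbb P(R_T\ge T^\eta)\le\alpha$ for every $\eta>0$.

The logarithmic factor caused by the gradual sampling of Section 3.2 is therefore unavoidable in general.

### 4.3 The Limits of Valid e-values

One might hope to learn the null first and then pass valid e-values to an existing procedure. The next result shows that this can fail completely.

**Proposition 4.3.** Assume (N1), and fix covariates $z_1,\dots,z_T$, a baseline $f\in\mathcal C$ and $\mu>0$. Suppose that for every $t$, some $f^{(t)}\in\mathcal C$ agrees with $f$ at $z_1,\dots,z_{t-1}$ and has $f^{(t)}(z_t)=f(z_t)+\mu$.

Let $\mathcal A_{t-1}$ be generated by any functions of the data seen before $X_t$. Let $e_t\ge0$ be computed from the data up to time $t$, with $\mathbb E[e_t\mid\mathcal A_{t-1}]\le1$ in every environment in which $\mu_t=0$ almost surely.

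Consider any procedure that uses only these e-values and controls the FDR at level $\alpha$ whenever the null e-values satisfy this inequality. In the two-group environment with baseline $f$ and anomalies of size $\mu$, it has $\mathbb P(R_T>0)\le\alpha$.

This covers both marginal validity and the conditional validity of e-GAI. The last example below satisfies the assumption and is online learnable.

## 5 Examples

We illustrate Theorem 3.5 under (N1).

**Autoregression, including unit roots.** Consider an AR($p$) baseline with fixed $p$, zero initial values, and unknown characteristic roots of modulus at most one. Its coefficients are bounded by $2^p$ and its impulse responses by $T^{p-1}$. Hence $|X_t|\le T^{p-1}\sum_{j\le T}|\mu_j+\varepsilon_j|$. On covariates bounded by $T^{p+1}$, a grid of coefficients gives $\log N_T(\Delta)=O(\log(T/\Delta))$.

We stop testing if a covariate leaves this range. This preserves control, because up to that time the data agree with an environment whose covariates are set to zero from then on. If $H$ has a finite mean, the probability of stopping tends to zero, so oracle power is retained. The same argument covers the logistic time-varying AR(1) model of Zhang et al. (2025), with an unknown slope in $[0,1]$ and an unknown midpoint in $[0,T]$.

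**Trend and seasonality.** Let the baseline be a 1-Lipschitz function of $t/T$ plus a component of period $P$, both bounded by $B$. For fixed $B$ and $\Delta$, we have $\log N_T(\Delta)=O(P)$. Oracle power is attained whenever $P=o(T/\log T)$.

**Kernel regression.** Let $f(z)=\langle w,z\rangle$ in an infinite-dimensional Hilbert space, with $\|w\|\le B$ and $\|z\|\le1$. Averaging over the paths of a shattered tree gives $d\Delta/2\le B\,\mathbb E\|\sum_t\sigma_tz_t\|\le B\sqrt d$. Thus $\mathrm{fat}_\Delta\le4B^2/\Delta^2$, and LN-SAFFRON attains oracle power. Yet for orthonormal covariates, $f=0$ and $\mu\le B$, Proposition 4.3 applies with $f^{(t)}=\langle\mu z_t,\cdot\rangle$.

## 6 Summary

For one-sided anomalies, a dynamic null can be learned from the stream under test while keeping finite-sample FDR control. With standard Gaussian noise and a uniformly bounded class, this costs no asymptotic two-group power exactly when the class is online learnable.

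Two limitations deserve further work. First, the results are theoretical and we report no experiments. The tuning of Algorithm 2 serves the proof and is far too conservative for direct use, and Algorithm 1 enumerates a cover. Second, the characterization assumes standard Gaussian noise. For unknown noise we prove power only for rare anomalies.

## A Proofs

Write $f_t=f(z_t)$. Call $t$ *accurate* if $0\le\hat f_t-f_t\le8\Delta$, and let $I$ be the number of inaccurate times. Safety and accuracy are predictable properties. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the environments under consideration.

### A.1 Proof of Lemma 2.1

Take as a grid the midpoints of $\lceil2B/\Delta\rceil$ consecutive intervals of length $\Delta$ that cover $[-B,B]$. For $V\subset\mathcal C$ and a grid point $y$, let $V(z,y)=\{f\in V:|f(z)-y|\le\Delta/2\}$. Let $\hat y(V,z)$ be a grid point that maximizes $\mathrm{fat}_\Delta V(z,y)$.

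If $V\ne\emptyset$ and $|y-\hat y|\ge2\Delta$, then $\mathrm{fat}_\Delta V(z,y)<\mathrm{fat}_\Delta V$. Otherwise both $V(z,y)$ and $V(z,\hat y)$ would have dimension $\mathrm{fat}_\Delta V$. Joining their shattered trees under the root $(z,(y+\hat y)/2)$ would then give a deeper tree shattered by $V$.

A rule is specified by a list of at most $d$ times, with a grid point for each. It starts from $V=\mathcal C$. At an unlisted time it predicts $\hat y(V,z_t)$. At a listed time it predicts the listed point $y$ and replaces $V$ by $V(z_t,y)$.

Given $f$ and the covariates, let $y$ be a grid point nearest to $f_t$, and list $(t,y)$ whenever $|y-\hat y(V,z_t)|\ge2\Delta$. Then $f$ stays in $V$ and each listed time lowers the dimension, so at most $d$ times are listed. This rule always has error at most $3\Delta/2$. Counting the lists gives the bound. ∎

### A.2 Proof of Theorem 3.1

All weights are positive. The difference between the two sides in step 1 is continuous in $v$, positive for very negative $v$, and negative for very large $v$. So $v_t$ exists. By the choice of $v_t$, the updates cancel in total. Hence $\sum_g\{W_t^+(g)+W_t^-(g)\}=2N$ for all $t$.

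(a) Put $s_t(g)=s(g_t-v_t)$. Suppose that $|g_t-f_t|\le\Delta$ and $s_t(g)>0$. Then $f_t>v_t+\Delta$. Since $\mu_t\ge0$, the event $\chi_t=1$ forces $\varepsilon_t\le-c-\Delta$. Thus $\mathbb E[\tau-\chi_t\mid\mathcal F_{t-1}]\ge\gamma$. Using $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, we get
$$\mathbb E\Big[\frac{W^+_{t-1}(g)}{W_t^+(g)}\,\Big|\,\mathcal F_{t-1}\Big]\le1-\frac{\gamma^2s_t(g)}4+\frac{\gamma^2s_t(g)^2}8\le e^{-\gamma^2s_t(g)/8}.$$
This is also true when $s_t(g)=0$. Therefore
$$Z_t=\sum_g\mathbb 1\{|g_j-f_j|\le\Delta\text{ for all }j\le t\}\,\frac{\exp\big(\frac{\gamma^2}8\sum_{j\le t}s_j(g)\big)}{W_t^+(g)}$$
is a supermartingale with $Z_0=N$, because the indicators are predictable and nonincreasing.

On every path, some $g$ has indicator one at time $T$. For that rule, $\hat f_t<f_t$ implies $g_t-v_t>3\Delta$ and hence $s_t(g)=1$. If $I^+$ counts the unsafe times, then $Z_T\ge e^{\gamma^2I^+/8}/(2N)$. So $\mathbb Ee^{\gamma^2I^+/8}\le2N^2$, and Jensen's inequality gives $\mathbb EI^+\le M$.

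(b) Use $W^-$ and $s_t(g)=s(v_t-g_t)$. If $|g_t-f_t|\le\Delta$ and $s_t(g)>0$, then $v_t>f_t+\Delta$. In that case $\mu_t+\varepsilon_t\le-c+\Delta$ forces $\chi_t=1$, so $\mathbb E[\chi_t-\tau\mid\mathcal F_{t-1}]\ge\gamma$. Moreover, $\hat f_t>f_t+8\Delta$ implies $s_t(g)=1$ for every rule within $\Delta$ of $f_t$. The rest of the argument is unchanged. ∎

### A.3 Proofs of Theorem 3.2 and Proposition 3.3

For any predictable set $A$ of times,
$$\mathbb E\sum_{t\in A}\frac{\xi_t}{R_{t-1}+1}=\mathbb E\sum_{t\in A}\frac1{D_t}\le\frac{\mathbb E|A|}r.\tag{4}$$
Every false discovery occurs either in $\mathcal N$ or at an unsafe time. Applying (2), (4) and Theorem 3.1(a) to the unsafe times proves Theorem 3.2.

For $t\in\mathcal N$ we have $Y_t\le\varepsilon_t$, so in Proposition 3.3, $\delta_t\le\xi_t\alpha_te(\varepsilon_t)$. The right side has conditional mean at most $q_t\alpha_t$. Now apply (2) with $A=\mathcal N$. ∎

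### A.4 Proof of Proposition 3.4

Condition on $(\mathcal F_{t-1},\mu_t,U_t)$. For $t\in\mathcal N$, the variable $p_t\ge\bar\Phi(\varepsilon_t)$ is then super-uniform. By (2), the rejections in $\mathcal N$ with $p_t\le a_t$ contribute at most the first term of the claimed bound.

Let $V'_t$ count the rejections in $\mathcal N$ up to time $t$ that have $p_j\le b_j$. Put $\kappa=1/(3m^2)$ and
$$A_t=\mathbb 1\{p_t\le b_t\}-(m+1)b_t\mathbb 1\{p_t>1-1/m\}.$$
This is nonincreasing in $p_t$. So for $t\in\mathcal N$, the conditional mean of $e^{\kappa A_t}$ is at most
$$1+b_t(e^\kappa-1)+\frac{e^{-\kappa(m+1)b_t}-1}m\le1+b_t\kappa\Big(\kappa-\frac1m+2m\kappa\Big)\le1 .$$
Here we used $e^\kappa\le1+\kappa+\kappa^2$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

By Ville's inequality, $A^*=\max_{0\le t\le T}\sum_{j\le t,\,j\in\mathcal N}\xi_jA_j$ satisfies $\mathbb P(A^*\ge x)\le e^{-\kappa x}$. Hence $\mathbb EA^*\le3m^2$.

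A test costs at most $m$, and costs are incurred only when the wealth is at least $3m^3$. So $w_t\ge0$ always, which gives $V'_t\le(1+1/m)\alpha'R_t+A^*$. Also, $V_t'>0$ forces $\alpha'R_t\ge3m^3$. Therefore
$$\max_t\frac{V_t'}{R_t\vee1}\le\Big(1+\frac1m\Big)\alpha'+\frac{\alpha'A^*}{3m^3}.$$
The right side has expectation at most $(1+2/m)\alpha'$. Theorem 3.2 completes the proof. ∎

### A.5 Proof of Theorem 3.5

(a) Since $\sum_t\xi_ta_t\le1/m$, Proposition 3.4 gives the bound $1/m+(1+2/m)(\alpha-4/m)+m^{-4}\le\alpha$.

(b) For each fixed $m$ we have $r=o(T/\log T)$. Choose $m=m_T\to\infty$ so slowly that
$$2^m\,r\log T=o(T).\tag{5}$$
In particular $m=O(\log T)$ and $m^4M=o(T)$.

Fix $(\pi,H)$. We use the elementary bound
$$\bar\Phi(u-x)\ge e^{xu-x^2/2}\,\bar\Phi(u),\qquad x\ge0.\tag{6}$$
For large $m$ it gives $(1-\pi)\Phi(-c+\Delta)\ge(1-\pi)e^{m-1}\tau\ge2\tau\ge\tau+\gamma$. So both parts of Theorem 3.1 apply, and $\mathbb EI\le2M$.

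The Gaussian density is below $1/2$. At an accurate time, therefore, $p_t\le\bar\Phi(\mu_t+\varepsilon_t)+4\Delta$, and the conditional distribution function of $p_t$ is within $4\Delta$ of $G$. Put
$$\Gamma(x)=\alpha'G(x)-mx\{1-G(1-1/m)\}.$$
Then $y(p_t,x)\in[-m,1]$, and at accurate times its conditional mean is within $8/m^2$ of $\Gamma(x)$.

*Step 1: the estimated level.* For each grid point $x$, the average used in the estimation step differs from $\Gamma(x)$ by at most $8/m^2+2mI/T_0$, plus a centered term of variance at most $m^2/T_0$. By Markov's and Chebyshev's inequalities and a union bound, w.h.p. all these differences are at most $1/m$.

As $m\to\infty$, $\Gamma(x)$ converges uniformly to $\alpha G(x)-(1-\pi)x$, which is continuous and positive on $(0,x^*)$. Hence for fixed $\eta\in(0,x^*/2)$, w.h.p.
$$\hat b\ge x^*-\eta\qquad\text{and}\qquad\Gamma(\hat b)\ge2/m .$$

*Step 2: few sampled times are inaccurate.* By (4), the sum of $\xi_t/(R_{t-1}+1)$ over inaccurate times has mean at most $2m^{-4}$. So w.h.p. it is at most $m^{-3}$. Since $R_t$ is nondecreasing, on this event
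$$\#\{j\le t:\ j\text{ is sampled and inaccurate}\}\le m^{-3}(R_{t-1}+1)\quad\text{for all }t.\tag{7}$$

*Step 3: seeding.* Choose $\mu_0>0$ with $h_0=H([2\mu_0,\infty))>0$. For large $m$ we have $8\Delta\le\mu_0$ and $\bar\Phi^{-1}(2^{-m}/m)\ge\sqrt m$. By (6), each accurate seeding test rejects with conditional probability at least
$$h=\pi h_0\,e^{\mu_0\sqrt m-\mu_0^2/2}\,2^{-m}/m .$$
Note that $2^mh/m^5\to\infty$.

If seeding is completed and (7) holds, at least $2^{m-1}$ seeding tests are accurate. Consider the first $2^{m-1}$ accurate seeding tests, padded with independent Bernoulli($h$) trials if there are fewer. Their number of successes stochastically dominates a Binomial$(2^{m-1},h)$ variable. So w.h.p. seeding either is unfinished at time $T$ or ends with $R^0\ge m^5$ discoveries.

*Step 4: investing never stops.* After seeding, the wealth changes only at sampled times with $b_t>0$, and then by $y(p_t,\hat b)$. On the event of Step 1, this increment has conditional mean at least $2/m-8/m^2\ge1/m$ at accurate times. At other times its mean is at least $-m$.

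Let $L_n$ be the sum of the first $n$ of these increments, each centered at its conditional mean. Each lies in an interval of length at most $2m$. By Hoeffding's lemma, $\exp\{-m^{-3}(L_n+n/(2m))\}$ is a supermartingale. So with probability at least $1-e^{-m}$, we have $L_n\ge-n/(2m)-m^4$ for all $n$.

By (7), at most $m^{-3}(R^0+n)$ of the first $n$ such tests are inaccurate. For large $m$, the wealth after $n\ge0$ of them is therefore at least
$$\alpha'R^0+\frac n{2m}-\frac{2(R^0+n)}{m^2}-m^4\ \ge\ 3m^3+\frac n{4m}.$$
Thus w.h.p. $b_t=\hat b$ at all times after seeding. Since $R_t\ge w_t$, the first $n$ such tests also leave at least $n/(4m)$ discoveries in total.

*Step 5: few times are skipped.* Let $n_t$ count the sampled times in $(T_0,t]$. By Step 4, w.h.p. every $t>T_0$ satisfies
$$n_{t-1}+1\le2^m+1+4mR_{t-1}\le2^{m+1}(R_{t-1}+1).$$
Let $A$ be the predictable set of times $t>T_0$ with $q_t<1$ and $n_{t-1}+1\le2^{m+1}(R_{t-1}+1)$. By (5),
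$$\mathbb E|A|=\mathbb E\sum_{t\in A}\frac{r\,\xi_t}{R_{t-1}+1}\le2^{m+1}r\sum_{n=1}^T\frac1n=o(T).$$

So w.h.p., apart from at most $T_0+2^m+|A|+I=o_{\mathbb P}(T)$ times, every $t$ with $\bar\Phi(\mu_t+\varepsilon_t)\le x^*-2\eta$ is rejected. The pairs $(\mu_t,\varepsilon_t)$ are i.i.d., so $\mathrm{TDP}\ge G_1(x^*-2\eta)-o_{\mathbb P}(1)$, uniformly over environments. Letting $\eta\downarrow0$ finishes the proof. ∎

### A.6 Proof of Theorem 3.6

(a) For $t\in\mathcal N$ we have $Y_t\le\varepsilon_t$. Given $(\mathcal F_{t-1},\mu_t)$, symmetry yields
$$\mathbb P(Y_t>u_t)\le\mathbb P(\varepsilon_t>u_t)=\mathbb P(\varepsilon_t<-u_t)\le\mathbb P(Y_t<-u_t).$$
By (2) and Theorem 3.2, $\mathrm{SupFDR}\le\mathbb E\,\widehat{\mathrm{FDP}}(T)+M/r$. Each term is at most $\alpha/2$ by construction.

(b) Write $\pi=\pi_T$. Eventually $(1-\pi)(1/2+2\gamma)\ge1/2+\gamma$, so $\mathbb EI\le2M$ by Theorem 3.1.

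*Thresholds.* For $k\ge r$ we have $x_kT_0\ge\alpha m(M+\log T)/16$. By Markov's inequality, w.h.p. $I\le x_rT_0/4$. By Chernoff's bound and a union bound, w.h.p. for all $r\le k\le T$,
$$\#\{t\le T_0:-\varepsilon_t>\bar F^{-1}(x_k/4)\}\le x_kT_0/2,$$
$$\#\{t\le T_0:\theta_t=0,\ -\varepsilon_t\ge\bar F^{-1}(4x_k)\}\ge3x_kT_0 .$$
At accurate times $-Y_t\le-\varepsilon_t+8\Delta$, and at accurate null times $-Y_t\ge-\varepsilon_t$. Hence w.h.p.
$$\bar F^{-1}(4x_k)+8\Delta\le u(k)\le\bar F^{-1}(x_k/4)+16\Delta\qquad(r\le k\le T).\tag{8}$$
The event (8) is determined at time $T_0$.

*The budget lasts.* Given (8), each accurate time adds at most $4x_{D_t}/D_t=\alpha/(4T)$ to $\widehat{\mathrm{FDP}}$ in conditional mean. The increments are at most $1/r$, so their centered sum has variance at most $\alpha/(4r)$. The inaccurate times add at most $I/r=o_{\mathbb P}(1)$. So w.h.p. $u_t=u(D_t)$ for all $t>T_0$.

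*Discoveries accumulate.* Put $K=r\vee\lceil\pi T/\log^2T\rceil$ and $\psi(x)=\bar F(\bar F^{-1}(x)+24\Delta-\underline\mu_T)$. Eventually $\underline\mu_T\ge24\Delta$, and then log-concavity makes $\psi$ concave, with $\psi(0)=0$. Since eventually $x_K/4\ge\pi/\log^3T$, we have $\psi_K:=\psi(x_K/4)\to1$.

Call $t>T_0$ *regular* if (8) holds, $t$ is accurate and $u_t=u(D_t)$. This property is predictable, and the expected number of other times is $o(T)$. At a regular time with $R_{t-1}+1=j\le K$, the conditional probability of a rejection is at least
$$\frac j{D_t}\,\pi\,\psi(x_{D_t}/4)\ge\frac jK\,\pi\psi_K ,$$
by concavity. The expected number of regular times with $R_{t-1}<K$ is therefore at most $\sum_{j\le K}K/(j\pi\psi_K)=o(T)$.

At the remaining regular times $q_t=1$, and an anomaly is missed with conditional probability at most $1-\psi_K$. Since $\theta_t$ is independent of $\mathcal F_{t-1}$, the expected number of missed anomalies is at most $\pi\,o(T)+\pi T(1-\psi_K)=o(\pi T)$. As $\pi T\to\infty$, this gives $\mathrm{TDP}\to1$. ∎

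### A.7 Proof of Theorem 4.1

Under (i), Lemma 2.1 gives $\log N_T(\Delta)=O(\log T)$ for each $\Delta$. So Theorem 3.5 gives (ii). Clearly (ii) implies (iii).

It remains to refute (iii) when $\mathcal C$ takes values in $[-B,B]$ and $\mathrm{fat}_\Delta(\mathcal C)=\infty$ for some $\Delta>0$. Put $\nu(V)=\mathrm{fat}_\Delta(V)+1$.

*Step 1: a partition bound.* We claim that if $V=V_1\cup\dots\cup V_k$ shatters a tree of depth $n$, then $\sum_i\nu(V_i)\ge n+1$. This is a tree Ramsey argument of the kind used by Alon et al. (2019).

The claim is clear for $n=0$. For $n\ge1$, let $(z,s)$ be the root and put $V_i^\pm=\{f\in V_i:\pm(f(z)-s)\ge\Delta/2\}$. By induction, $\sum_i\nu(V_i^\pm)\ge n$ for both signs. If $\sum_i\nu(V_i)\le n$, then $\nu(V_i)=\nu(V_i^+)=\nu(V_i^-)$ for every $i$. For a nonempty $V_i$, joining two shattered trees under $(z,s)$ gives $\nu(V_i)\ge\nu(V_i^+)+1$, a contradiction.

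*Step 2: a tree with nearly exact values.* Divide $[-B,B]$ into $k$ intervals of length at most $T^{-2}$. Suppose that $V$ shatters a tree of depth $k(n+1)$ with root $(z,s)$. Split each of $V^+$ and $V^-$ according to the interval that contains $f(z)$. By Step 1, each has a part of dimension at least $n$. Let $y^\pm$ be the value at $z$ of some function in that part, so that $y^+-y^-\ge\Delta$.

Since the dimension of $\mathcal C$ is infinite, we can iterate this $T$ times. We obtain a tree of depth $T$ with labels $(z_t,y_t^-,y_t^+)$ that depend only on $\sigma_1,\dots,\sigma_{t-1}$. Every path $\sigma$ has a function $f_\sigma\in\mathcal C$ with $|f_\sigma(z_t)-y_t^{\sigma_t}|\le T^{-2}$ for all $t$.

Draw $\sigma$ uniformly, and run the $(\pi,H)$-environment with baseline $f_\sigma$ and the covariates along $\sigma$. Let $\mathbb Q$ be the law obtained by using $X_t=y_t^{\sigma_t}+\mu_t+\varepsilon_t$ instead. The two joint laws of $(\sigma,\mu,X,U)$ are within $1/T$ in total variation. So under $\mathbb Q$, procedures as in (iii) satisfy
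$$\mathrm{FDR}(T)\le\alpha+1/T,\qquad\mathrm{TDP}\ge\Psi^*-o_{\mathbb P}(1).\tag{9}$$

*Step 3: a loss at every time.* Let $\phi$ be the standard Gaussian density and $u^*=\bar\Phi^{-1}(x^*)$. Choose $\kappa>0$ so that
$$h(u)=\pi\int\phi(u-\mu)\,dH(\mu)-\kappa(1-\pi)\phi(u)$$
vanishes at $u^*$. The likelihood ratio is strictly increasing, so $h$ is negative below $u^*$ and positive above it. Put $s^*=\pi\Psi^*$ and $v^*=(1-\pi)x^*$. Then
$$\int h_+=s^*-\kappa v^*>0,\qquad v^*/s^*=\alpha/(1-\alpha).$$

Under $\mathbb Q$, condition on $U_t$ and on all variables before time $t$. Then $\delta_t=\delta(X_t)$ for a fixed function $\delta$, while $\sigma_t$ is still uniform. The conditional mean of $\delta_t\{\theta_t-\kappa(1-\theta_t)\}$ is
$$\frac12\int\delta(x)h(x-y_t^-)\,dx+\frac12\int\delta(x)h(x-y_t^+)\,dx .$$

Let $h_{\min}=\min\{|h(u)|:\Delta/3\le|u-u^*|\le2B\}>0$. For $x\in y_t^-+u^*+[\Delta/3,2\Delta/3]$, we have $h(x-y_t^-)\ge h_{\min}$ and $h(x-y_t^+)\le-h_{\min}$. Whatever the value of $\delta(x)$, one of the two integrands falls short of its maximum by at least $h_{\min}$. The conditional mean is therefore at most $s^*-\kappa v^*-\eta$, where $\eta=h_{\min}\Delta/6$.

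*Step 4: contradiction.* Let $sT$ and $vT$ be the numbers of true and false discoveries. The increments in Step 3 are bounded, so
$$s-\kappa v\le s^*-\kappa v^*-\eta+o_{\mathbb P}(1).$$
Rearranging gives
$$\kappa\Big(v-\frac{\alpha s}{1-\alpha}\Big)\ge(s-s^*)\Big(1-\frac{\kappa v^*}{s^*}\Big)+\eta-o_{\mathbb P}(1).\tag{10}$$
By (9), $s\ge s^*-o_{\mathbb P}(1)$. Since $s+v\le1$, it follows that $\mathrm{FDP}(T)\ge\alpha+(1-\alpha)\eta/\kappa-o_{\mathbb P}(1)$. This contradicts the first part of (9). ∎

When $f$ is known, the same calculation gives (10) with $\eta=0$. If TDP exceeded $\Psi^*$ by a fixed margin w.h.p., then FDP would exceed $\alpha$ by a fixed margin w.h.p. This proves the claim in Section 2.2.

### A.8 Proof of Theorem 4.2

(a) For $1\le d\le T$ we have $\sum_{i\le d}\binom Tik^i\le(ekT/d)^d$. For fixed $k$ and $d=o(T/(\log T\log\log T))$, the logarithm of this bound is $o(T/\log T)$. Apply Lemma 2.1 and Theorem 3.5.

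(b) On the all-plus path of a shattered tree, the covariates are distinct and one function equals $\mu$ at all of them. So the dimension is at most $d$.

In the stated two-group environment, let $t_j$ be the time of the $b^j$-th rejection, with $t_j=\infty$ if there is none. Let $n_j$ count the anomalies in $(t_j,t_{j+1}]\cap[1,T]$. Since $\sum_{j=0}^{J-1}\mathbb En_j\le\pi T$, some $j<J$ has $\mathbb P(n_j>d)\le\pi T/(dJ)$. Fix this $j$.

Now draw a set $A$ of $d$ i.i.d. uniform points and take $f=\mu\mathbb 1_A$. Up to time $t_j$, generate covariates and anomalies as before. These covariates avoid $A$ almost surely. After $t_j$, set $\mu_t=0$ and toss a coin with success probability $\pi$ at each time. On a success, use the next unused point of $A$ as the covariate, if one remains. Otherwise use a fresh uniform point.

Given $A$, this is an environment. So $\mathrm{FDR}(T)\le\alpha$ also holds after averaging over $A$.

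Identify the coins with the anomaly indicators of the two-group environment. The two observed streams can then be coupled to agree until just before the $(d+1)$-th success after $t_j$. On the event $\{t_{j+1}\le T,\ n_j\le d\}$, the new stream has at least $b^{j+1}$ rejections, of which at most $b^j$ are true. Hence
$$\alpha\ge\Big(1-\frac1b\Big)\Big\{\mathbb P(R_T\ge b^J)-\frac{\pi T}{dJ}\Big\}.$$
For the last claim, take $J=\lfloor\eta\log T/\log b\rfloor$, let $T\to\infty$, and then let $b\to\infty$. ∎

### A.9 Proof of Proposition 4.3

Fix $t$ and work in the two-group environment. Given $\theta_t=0$, the data up to time $t$ have the law of an environment with baseline $f$ and $\mu_t=0$. Given $\theta_t=1$, they have the law of an environment with baseline $f^{(t)}$ and $\mu_t=0$. In both cases the earlier anomalies follow the two-group model.

The validity assumption applies to each of these laws, and $\theta_t$ is independent of the past. Hence $\mathbb E[e_t\mid\mathcal A_{t-1}]\le1$ for every $t$ in the two-group environment.

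The e-values thus form a valid input even if every hypothesis is declared null. Under that labelling, $\mathrm{FDR}(T)=\mathbb P(R_T>0)$, so this probability is at most $\alpha$. ∎
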